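# Sharp Bounds on the Expressive Numbers of Two Hidden Layer ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum expressive number of an architecture is the largest $N$ such that it fits arbitrary values at any $N$ distinct inputs. For single output ReLU networks with hidden layers of widths $p$ and $q$, Inoue placed this number between $pq$ and $(p+1)(q+2)$. We prove that it lies between $(p+1)(q+1)-23$ and $(p+1)(q+1)$ whenever $q$ is even and $6\le q\le p$. We also prove the upper bound $p(q+3)+2$ for all widths, so a wide second layer cannot attain its parameter count. As a consequence, we determine the exact number of hidden neurons needed for $N$ data, for all $N$ outside a set of density zero.

*Keywords:* Neural Network, Expressive Number, Memorization Capacity, ReLU Activation Function

## 1 Introduction

The widths of a neural network are chosen before training, so it is useful to know how many data a given choice is guaranteed to fit. Inoue [3] calls this quantity the maximum expressive number. Write it as $N(p,q)$ for ReLU networks with one output, $p$ neurons in the first hidden layer and $q$ in the second. The main result of [3] for these networks is
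$$pq\le N(p,q)\le (p+1)(q+2).$$
This identifies the leading term and leaves a gap of $2p+q+2$.

In this paper we prove
$$N(p,q)\le p(q+1)+\min\{q+1,\;2p+2\}\qquad\text{for all }p,q\ge1,$$
$$N(p,q)\ge p(q+1)+\min\{p,q\}-22\qquad\text{for even }q\ge6,$$
and $N(p,q)\ge p(q+1)$ for every $q\ge6$. For even $q\le p$, the gap is therefore an absolute constant. For example, the range $10000\le N(100,100)\le10302$ narrows to $10178\le N(100,100)\le10201$. For the other widths with $q\ge6$, the gap is at most $2\min\{p,q\}+2$.

Section 2 reviews earlier work and Section 3 fixes notation. Sections 4 and 5 prove the upper and lower bounds. One computation from Section 5 is carried out in the appendix.

## 2 Related Work

Yun, Sra and Jadbabaie [10] study the same quantity under the name memorization capacity and prove $N(p,q)\ge4\lfloor p/4\rfloor\lfloor q/4\rfloor$. Related constructions of the same order appear in [6] and, for deep networks, in [1]. Inoue's $pq$ is the best published lower bound that we know. Our construction borrows from [3, 10] the idea of cutting the sorted data into blocks and reading consecutive blocks in opposite directions. The new idea is to let second layer neurons exchange roles between blocks.

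On the upper side, dimension counting for real labels is standard [9]. After scaling symmetries are removed, a network with one input has $(p+1)(q+1)$ parameters [2], and we claim no novelty for the resulting bound. Counting breakpoints on zigzag labels is the method of [3, 10]. We combine it with geometrically spaced inputs. Siegel [7] uses irregular spacing for a different purpose, to show that deep networks need $\Omega(N)$ parameters.

Plonka, Riebe and Kolomoitsev [5] realize $(p+1)(q+1)-1$ prescribed breakpoints in networks whose input is also fed to the later layers. We prescribe values and have no such connections. For separated inputs and finitely many labels, deep networks can be much smaller; see [8] for recent bounds.

## 3 Preliminaries

Let $\sigma(x)=\max\{0,x\}$, applied coordinatewise. An $(n,p,q,1)$ network computes $F_3\circ\sigma\circ F_2\circ\sigma\circ F_1$, where $F_1:\mathbb R^n\to\mathbb R^p$, $F_2:\mathbb R^p\to\mathbb R^q$ and $F_3:\mathbb R^q\to\mathbb R$ are affine. The next two definitions are those of [3].

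**Definition 1 (Solvability).** For a finite $X\subset\mathbb R^n$ and $f:X\to\mathbb R$, the data $(X,f)$ is *solvable* if some $(n,p,q,1)$ network agrees with $f$ on $X$.

**Definition 2 (Maximum expressive number).** $N(p,q)$ is the largest $N$ such that all data with $|X|=N$ are solvable.

This number does not depend on $n$ [3]. Indeed, a finite set can be projected injectively to a line, and a line can be embedded in $\mathbb R^n$. We take $n=1$ from now on.

By positive homogeneity, the networks compute exactly the functions
$$F=b+\sum_{j=1}^q\nu_j\,\sigma(g_j),\qquad g_j(x)=b_j+\sum_{i=1}^p w_{ji}\,\sigma(\varepsilon_i(x-t_i)),\qquad \nu_j,\varepsilon_i\in\{\pm1\}.\tag{1}$$
We call the $t_i$ *knots* and the $g_j$ *preactivations*.

We use the Poincaré–Miranda theorem [4]: a continuous map $\Phi$ from a closed box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if each $\Phi_i$ is nonpositive on one of the two faces perpendicular to the $i$-th axis and nonnegative on the other.

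## 4 Upper Bound

**Theorem 1 (Upper bound).** *For all $p,q\ge1$,*
$$N(p,q)\le\min\{(p+1)(q+1),\;p(q+3)+2\}.$$

**Proof.** For each choice of signs, (1) has $(p+1)(q+1)$ real parameters. The values at $N$ fixed inputs depend on them in a locally Lipschitz way. If $N>(p+1)(q+1)$, the attainable value vectors thus form a null set. This proves the first bound.

For the second, suppose that $F(3^k)=(-1)^k$ for $1\le k\le N$. For $1<k<N$, the interval $J_k=(3^{k-1},3^{k+1})$ contains a breakpoint of $F$ that is concave if $k$ is even and convex if $k$ is odd. Choose one for each $k$. These $N-2$ points are distinct, since the intervals of one parity are disjoint.

Every breakpoint is a knot or a sign change of some $g_j$. If fewer than $p$ distinct knots are positive, then $N-2\le p-1+pq$ and we are done. So assume $0=t_0<t_1<\dots<t_p<t_{p+1}=\infty$.

Fix $j$, and let $m_i$ be the slope of $g_j$ on $(t_i,t_{i+1})$. By (1),
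$$m_0+\sum_{i:\,\varepsilon_i=-1}(m_i-m_{i-1})=0.\tag{2}$$
After collecting terms, the coefficients in (2) belong to $\{0,\pm1\}$ and sum to $1$.

Suppose that $g_j$ changes sign at a point $z_i\in(t_i,t_{i+1})$ for every $0\le i\le p$, and that $z_i\ge3t_i$ for every $i\ge1$. All $m_i$ are then nonzero. Continuity at $t_i$ gives, as in [5, Lemma 3.10],
$$\frac{|m_i|}{|m_{i-1}|}=\frac{t_i-z_{i-1}}{z_i-t_i}<\frac12 .$$
The first nonzero term of (2) then outweighs all later terms together, which is impossible.

Hence each $g_j$ has at most $p$ sign changes in $(0,\infty)\setminus U$, where $U=\bigcup_{i=1}^p[t_i,3t_i)$. At most $pq$ of the chosen breakpoints therefore lie outside $U$. The interval $[t_i,3t_i)$ meets $J_k$ only if $k-2<\log_3t_i<k+1$, which holds for at most three $k$. Thus $N-2\le pq+3p$. ∎

## 5 Lower Bound

We first fit $q+1$ points to the right of each knot. We then use the remaining freedom to fit further points to the left of $t_1$, where the slopes of the preactivations are already dictated by (2). Both results use the following framework.

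### 5.1 Tracks and exchanges

**Definition 3 (Layout).** A *layout* consists of integers $l_i<\alpha<\beta<\gamma<r_i$ for $1\le i\le p$, with $\alpha\equiv\beta\equiv\gamma\pmod2$, and integers $k_2,\dots,k_p$. For $2\le i\le p$, Table 1 defines $e_i,o_i,c_i$ and states two requirements. We also require $k_i\equiv c_i\pmod 2$.

*Table 1: Indices attached to the knot $t_i$.*

| | requirement | near track $e_i$ | far track $o_i$ | carrier $c_i$ | partner $k_i$ |
|---|---|---|---|---|---|
| $i$ even | $r_{i-1}=r_i$ | $r_i$ | $\max\{l_{i-1},l_i\}$ | $o_i+1$ | $\beta<k_i\le\gamma$ |
| $i$ odd | $l_{i-1}=l_i$ | $l_i$ | $\min\{r_{i-1},r_i\}$ | $o_i$ | $\alpha<k_i\le\beta$ |

Given data $(X,f)$, split $X$ into consecutive blocks $0,1,\dots,p$, where block $0$ may be empty. For $i\ge1$, block $i$ consists of points $x_{i,k}$ with $l_i\le k\le r_i$. They increase with $k$ when $i$ is odd and decrease with $k$ when $i$ is even.

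Fix $t_1$ strictly between blocks $0$ and $1$. The other knots $t=(t_2,\dots,t_p)$ range over the product of the closed gaps between blocks,
$$T=\prod_{i=2}^p\,[x_{i-1,e_i},\,x_{i,e_i}].$$
All quantities constructed below are continuous functions of $t\in T$. The value of $t$ is chosen last.

Put $y_{i,k}=(-1)^kf(x_{i,k})$ and consider lines
$$L_{i,k}(x)=y_{i,k}+(-1)^is_{i,k}(x-x_{i,k}).$$
The lines with second index $k$ form *track* $k$. Let $Y=\max_X|f|$, and let $\delta$ be the least distance between two points of $X\cup\{t_1\}$. A line is *steep* if $s_{i,k}>2Y/\delta$ throughout $T$. A steep line satisfies
$$L_{i,k}(x_{i,j})>Y\quad(j<k),\qquad L_{i,k}(x_{i,j})<-Y\quad(j>k).\tag{3}$$
At a knot $t_j$ bordering block $i$, we have
$$L_{i,k}(t_j)=y_{i,k}+(-1)^{j+1}s_{i,k}\,|t_j-x_{i,k}|.\tag{4}$$
Unless $k$ is the near track at $t_j$, the distance in (4) is at least $\delta$, so a steep line has sign $(-1)^{j+1}$ there.

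For $l_i<k\le r_i$, *slot* $k$ of block $i$ is a role that a second layer neuron can play. It has output weight $(-1)^{k+1}$ and preactivation $g_{i,k}=\tau_kD_{i,k}$, where
$$D_{i,k}=L_{i,k-1}+L_{i,k},\qquad \tau_k=\begin{cases}1&\text{if }k\le\alpha\text{ or }\beta<k\le\gamma,\\-1&\text{otherwise.}\end{cases}$$
The slots $c_i$ and $k_i$ have the same output weight and the same $\tau$. Their neurons will be exchanged at $t_i$.

We seek steep lines and functions $\eta_2,\dots,\eta_p$ satisfying three conditions on $T$.

**(C1)** $L_{i,\alpha}+L_{i,\gamma}=L_{i,\beta}$ for $i\ge1$.

**(C2)** For $i\ge2$ and $k$ strictly between $e_i$ and $o_i$,
$$L_{i,k}(t_i)-L_{i-1,k}(t_i)=\begin{cases}(-1)^k\eta_i&\text{if }\min\{c_i,k_i\}\le k<\max\{c_i,k_i\},\\0&\text{otherwise.}\end{cases}$$

**(C3)** $D_{i-1,c_i}(t_i)=D_{i,k_i}(t_i)$ and $D_{i,c_i}(t_i)=D_{i-1,k_i}(t_i)$ for $i\ge2$.

**Lemma 2 (Fitting and matching).** *Suppose that all lines are steep and (C1)–(C3) hold.*

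*(i) For all $t\in T$ and all points $x_{i,j}$ with $i\ge1$,*
$$\sum_{k=l_i+1}^{r_i}(-1)^{k+1}\sigma(g_{i,k}(x_{i,j}))=f(x_{i,j}).$$

*(ii) Let $\pi_i$ be the transposition of $c_i$ and $k_i$. There is $t\in T$ such that $g_{i-1,k}(t_i)=g_{i,\pi_i(k)}(t_i)$ for every $i\ge2$ and every slot $k$ common to blocks $i-1$ and $i$.*

**Proof.** (i) By (3), $D_{i,k}(x_{i,j})$ is positive for $k>j$ and negative for $k\le j$. At $x_{i,j}$ we therefore have
$$\sigma(g_{i,k})=(\mathbf 1[\tau_k=1]-\mathbf 1[k\le j])\,D_{i,k}.$$
Put $\lambda_k=(-1)^kL_{i,k}(x_{i,j})$, so that $(-1)^{k+1}D_{i,k}(x_{i,j})=\lambda_{k-1}-\lambda_k$. The sum telescopes to
$$(\lambda_{l_i}-\lambda_\alpha+\lambda_\beta-\lambda_\gamma)-(\lambda_{l_i}-\lambda_j).$$
By (C1), this equals $\lambda_j=f(x_{i,j})$.

(ii) Let $\Phi_i(t)=L_{i,e_i}(t_i)-L_{i-1,e_i}(t_i)$. By (4) and steepness, $\Phi_i$ has sign $(-1)^{i+1}$ on the face $t_i=x_{i-1,e_i}$ and the opposite sign on the face $t_i=x_{i,e_i}$. The Poincaré–Miranda theorem gives a $t$ at which all $\Phi_i$ vanish.

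For this $t$, the formula in (C2) also holds for $k=e_i$. In a common slot other than $c_i$ and $k_i$, the two tracks then have either no jumps or opposite jumps, so their sum has no jump. The slots $c_i$ and $k_i$ are covered by (C3). ∎

**Lemma 3 (The three linked tracks).** *For every layout, there are steep tracks $\alpha,\beta,\gamma$ and functions $\eta_i$ such that (C1) holds and (C2) holds for these tracks.*

**Proof.** The line $L_{i,\alpha}+L_{i,\gamma}$ passes through $(x_{i,\beta},y_{i,\beta})$ exactly when
$$s_{i,\gamma}|x_{i,\beta}-x_{i,\gamma}|-s_{i,\alpha}|x_{i,\beta}-x_{i,\alpha}|=y_{i,\beta}-y_{i,\alpha}-y_{i,\gamma}.\tag{5}$$
Choose a constant $s_{1,\alpha}$. For $i=2,\dots,p$, continue track $\gamma$ across $t_i$ without a jump if $i$ is even, and track $\alpha$ if $i$ is odd. In each block, obtain the other two lines from (5) and (C1).

By (C1), those two tracks have equal jumps at $t_i$. Writing this jump as $(-1)^\beta\eta_i$ gives (C2). By (4) and (5), every $s_{i,k}$ obtained is an increasing affine function of $s_{1,\alpha}$, with coefficients continuous on the compact set $T$. All these lines are thus steep for large $s_{1,\alpha}$. ∎

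Once the $\eta_i$ are fixed, we build the other lines by two rules. Both follow from (4) and the compactness of $T$.

**Rule 1.** Condition (C2) makes each of $s_{i-1,k}$ and $s_{i,k}$ an increasing affine function of the other. Along consecutive knots where (C2) applies to track $k$, one line therefore determines the others. They all become arbitrarily steep, uniformly on $T$, when that line does.

**Rule 2.** Condition (C3) determines the two far lines $L_{i-1,o_i}$ and $L_{i,o_i}$. The value of each at $t_i$ is the sum of two lines of the partner slot, minus the other line of the carrier slot. Suppose that the carrier's other track is fixed and both partner tracks are steep. Then the far lines become arbitrarily steep when one partner track does.

### 5.2 Fitting $q+1$ points per knot

**Theorem 4 (Lower bound for either parity).** *If $p\ge1$ and $q\ge6$, then $N(p,q)\ge p(q+1)$.*

**Proof.** Leave block $0$ empty, and take $(l_i,r_i)=(0,q)$ and $(\alpha,\beta,\gamma)=(1,3,5)$. For even $i$, let $k_i=5$. For odd $i$, let $k_i\in\{2,3\}$ have the parity of $q$.

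Apply Lemma 3, and choose steep tracks $6,\dots,q-1$ by Rule 1. Next choose tracks $2$ and $4$ by Rule 1, so steep that Rule 2 gives steep far lines at every knot. Choose the two remaining lines to be steep.

Take $t$ from Lemma 2(ii). Start one neuron in each slot of block $1$, and move it from slot $k$ to slot $\pi_i(k)$ at $t_i$. It keeps its output weight, and its preactivation is continuous on $[t_1,\infty)$ and affine between knots. On that half-line, such a function is an affine combination of the $\sigma(x-t_i)$. By Lemma 2(i), the resulting network fits all $p(q+1)$ points. ∎

### 5.3 Fitting one more block

**Theorem 5 (Lower bound for even width).** *Let $q$ and $R\ge8$ be even, with $2R\le\min\{p-5,\,q-4\}$. Then*
$$N(p,q)\ge p(q+1)+2R-14.$$

**Proof.** The proof has four steps. Step 1 chooses exchanges that move two groups of neurons down by two slots. Step 2 fixes the lines that play no part in fitting block $0$. Step 3 fits block $0$ with the other lines. Step 4 assembles the network.

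**Step 1.** Take $(\alpha,\beta,\gamma)=(2,R+2,2R+2)$, so that $\gamma\le q-2$, and
$$(l_i,r_i)=\begin{cases}(0,q)&i\le R+1,\\(1,q)&i=R+2,\\(1,q+1)&i\ge R+3.\end{cases}$$
Blocks $1,\dots,p$ hold $p(q+1)-1$ points. The other $2R-13$ points form block $0$. The partners are listed in Table 2. Since $q$ and $R$ are even, this is a layout.

*Table 2: The exchanges.*

| knots $i$ | carrier $c_i$ | partners $k_i$, in order |
|---|---|---|
| $2,4,\dots,R$ | $1$ | $\gamma-1,\gamma-3,\dots,\beta+1$ |
| $R+2,R+4,\dots,2R$ | $2$ | $\gamma,\gamma-2,\dots,\beta+2$ |
| even $i>2R$ | $2$ | $\gamma$ |
| $3,5,\dots,R+1$ | $q$ | $\beta,\beta-2,\dots,\alpha+2$ |
| $R+3$ | $q$ | $\beta$ |
| $R+5,R+7,\dots,2R+3$ | $q+1$ | $\beta-1,\beta-3,\dots,\alpha+1$ |
| odd $i>2R+3$ | $q+1$ | $\beta-1$ |

Start one neuron in each of the $q$ slots of block $1$, and move the neurons by the $\pi_i$. The neuron in slot $1$ of block $R+1$ has no slot in block $R+2$. It resumes in slot $q+1$ of block $R+3$, which has the same output weight.

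Call a neuron *regular* if it starts in slot $\theta+k$ with $\theta\in\{\alpha,\beta\}$ and $3\le k\le R$. By Table 2, it enters a carrier, passes to slot $\theta+k-2$ two knots later, and stays there. In particular it is in that slot in blocks $a$ and $a+1$, where $a=2R+4\le p-1$.

**Step 2.** Call the tracks $\theta+k$ with $\theta\in\{\alpha,\beta\}$ and $3\le k\le R-3$ *large*. Leaving them aside, make the following choices in order.

1. Fix tracks $\alpha,\beta,\gamma$ and the $\eta_i$ by Lemma 3. Fix steep tracks $\gamma+1,\dots,q-1$ by Rule 1.
2. Choose tracks $\beta-1$ and $\gamma-1$ by Rule 1. Rule 2 gives the far lines at the knots with partner $\beta$ or $\gamma$, where the carrier's other track is $q-1$ or $2$. These lines include $L_{R+1,1}$ and $L_{R+3,q}$. Rule 1 then gives $L_{i,1}$ for $i\le R$ and $L_{i,q}$ for $i\ge R+4$. Take tracks $\beta-1$ and $\gamma-1$ so steep that all these lines are steep. The carrier's other track is now fixed at every knot.
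3. For $\theta\in\{\alpha,\beta\}$, choose steep tracks $\theta+1$, $\theta+2$ and $\theta+R-2$ by Rule 1. Take them so steep that Rule 2 gives steep far lines whenever the partner is $\theta+1$, $\theta+2$ or $\theta+R-1$.
4. Choose steep lines $L_{1,q}$, $L_{R+1,0}$, $L_{R+3,q+1}$ and $L_{p,e_p}$. They occur in none of (C1)–(C3).

What remains are the large tracks and the far lines at knots with partner in $\{\theta+3,\dots,\theta+R-2\}$. These knots have $4\le i\le2R+1$. Hence, in blocks $1$, $a$ and $a+1$, only the large tracks are still undetermined.

For $\alpha\le k\le\gamma$, put
$$V_k=L_{1,k}(t_1),\qquad W_k=L'_{a,k}-L'_{a+1,k}=s_{a,k}+s_{a+1,k}.$$
By Rule 1, a large track is determined by $V_k$, and
$$W_k=\omega_kV_k+\rho_k,\tag{6}$$
where $\omega_k>0$ and $\rho_k$ are fixed continuous functions on $T$.

Every remaining partner slot involves a large track. So if the $V_k$ of all large tracks are sufficiently large on $T$, Rules 1 and 2 complete a family of steep lines satisfying (C1)–(C3).

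**Step 3.** If a neuron occupies slots $k,k',k''$ in blocks $1,a,a+1$, define its preactivation at $t_1-u$, for $u\ge0$, to be
$$g_{1,k}(t_1)-u\,(g'_{a,k'}-g'_{a+1,k''}).\tag{7}$$
For $2\le k\le R$, put
$$P_k(u)=V_{\alpha+k}-uW_{\alpha+k-2},\qquad Q_k(u)=V_{\beta+k}-uW_{\beta+k-2}.$$
For the regular neurons starting in slots $\alpha+k$ and $\beta+k$, expression (7) equals $-(P_{k-1}+P_k)$ and $Q_{k-1}+Q_k$, respectively. The other neurons involve no large track in blocks $1,a,a+1$. Their total contribution $E(u)$ to the output is therefore already fixed.

Say that $P$ is in *state* $j$ at $u$ if $P_{k-1}(u)+P_k(u)$ is positive for $3\le k\le j$ and negative for $j<k\le R$. Define the state of $Q$ in the same way. If the states of $(P,Q)$ are $(j,j')$, the sums over the regular neurons telescope, and the output at $t_1-u$ is
$$E(u)+P_R(u)+Q_2(u)-(-1)^jP_j(u)-(-1)^{j'}Q_{j'}(u).\tag{8}$$

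Label the distances from $t_1$ to the $2R-13$ points of block $0$ as
$$u_5>u_6>\dots>u_{R-2}=\bar u_4>\bar u_5>\dots>\bar u_{R-3}>0.$$
At these distances, let $h(u)=E(u)+P_R(u)+Q_2(u)-f(t_1-u)$. This does not depend on the large tracks. Consider the equations
$$(-1)^jP_j(u_j)+Q_4(u_j)=h(u_j)\qquad(5\le j\le R-2),\tag{9}$$
$$P_{R-2}(\bar u_j)+(-1)^jQ_j(\bar u_j)=h(\bar u_j)\qquad(4\le j\le R-3).\tag{10}$$
The last equation of (9) is the first of (10).

The shift by two slots makes this system triangular. Appendix A gives solutions, continuous in $t$, in which the $V_k$ of all large tracks are as large as we wish on $T$. It also shows that the states are then $(j,4)$ at $u_j$ and $(R-2,j)$ at $\bar u_j$. Fix such a solution, large enough for Step 2. By (8), block $0$ is fitted for every $t\in T$.

**Step 4.** Take $t$ from Lemma 2(ii). The preactivations match at all knots, except that one neuron is still undefined on $[t_{R+2},t_{R+3}]$. By (4), its endpoint values $g_{R+1,1}(t_{R+2})$ and $g_{R+3,q+1}(t_{R+3})$ are both negative. Join them affinely. The neuron is then inactive on block $R+2$.

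Every preactivation is now continuous on $\mathbb R$ and affine between knots. By (7), its slopes $m_0,\dots,m_p$ satisfy $m_0=m_a-m_{a+1}$. Up to an additive constant, it therefore equals
$$(m_{a+1}-m_a)\,\sigma(t_{a+1}-x)+\sum_{1\le i\le p,\ i\ne a+1}(m_i-m_{i-1})\,\sigma(x-t_i).$$
So the $q$ neurons form a $(1,p,q,1)$ network. It fits blocks $1,\dots,p$ by Lemma 2(i), and block $0$ by Step 3. ∎

### 5.4 Consequences

**Corollary 6 (Constant gap).** *For even $q\ge6$ and all $p\ge1$,*
$$N(p,q)\ge p(q+1)+\min\{p,q\}-22.$$
*If also $q\le p$, then*
$$(p+1)(q+1)-23\le N(p,q)\le(p+1)(q+1).$$

**Proof.** Let $2R$ be the largest multiple of $4$ not exceeding $\min\{p-5,q-4\}$. Then $2R\ge\min\{p,q\}-8$. If $R\ge8$, apply Theorem 5. Otherwise $\min\{p,q\}\le20$, and Theorem 4 suffices. The upper bound is Theorem 1. ∎

**Corollary 7 (Least number of neurons).** *Let $H(Z)$ be the least $p+q$ with $N(p,q)\ge Z$. For integers $Z\ge18$,*
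$$\lceil2\sqrt Z\,\rceil-2\le H(Z)\le\lceil2\sqrt{Z+25}\,\rceil-2.$$
*In particular, $H(Z)=\lceil2\sqrt Z\,\rceil-2$ for all but $O(\sqrt K)$ of the integers $Z\le K$.*

**Proof.** The lower bound follows from $Z\le(p+1)(q+1)\le(p+q+2)^2/4$.

Let $S\ge12$ be the claimed upper bound, and put $q=2\lfloor S/4\rfloor$ and $p=S-q$. Then $q\ge6$ is even and $0\le p-q\le3$, so
$$(p+1)(q+1)\ge\frac{(S+2)^2-9}{4}>Z+22.$$
Corollary 6 gives $N(p,q)\ge Z$.

The two bounds differ only if $Z\le s^2/4<Z+25$ for some integer $s$. This holds for $O(\sqrt K)$ integers $Z\le K$. ∎

## 6 Conclusion

When the second hidden layer has even width $q\ge6$ and is no wider than the first, the maximum expressive number is within $23$ of the parameter count $(p+1)(q+1)$. When $q>2p+1$, it falls short of that count by at least $q-2p-1$. For even $q$ and large $\min\{p,q\}$, the two bounds give
$$N(p,q)=p(q+1)+\Theta(\min\{p,q\}).$$

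We have not obtained a constant gap uniformly for odd $q$ or for $q>p$, and we have not treated several outputs. The parity restriction arises because the two carriers must have opposite output weights. Whether it reflects a real difference between odd and even widths remains open.

## A Appendix

We complete Step 3 of Theorem 5. Let $M$ be a large constant. All estimates are uniform on $T$ as $M\to\infty$, and $\Theta(\cdot)$ denotes a positive quantity. The values of $h$ are $O(1)$, and so are $V_k$ and $W_k$ for tracks that are not large.

### A.1 Solution of (9) and (10)

Set
$$V_{\beta+4}=M,\qquad V_{\beta+3}=V_{\alpha+R-3}=M^2.$$
Then $Q_4=M+O(1)$ is known, and (9) takes the form
$$u_jW_{\alpha+j-2}=V_{\alpha+j}+(-1)^jM+O(1),$$
where the $O(1)$ term is already fixed. Using (6), solve these equations for $j=R-2,R-3,\dots,5$. This determines tracks $\alpha+R-4,\dots,\alpha+3$ in turn. The first equation gives $W_{\alpha+R-4}=M/\bar u_4+O(1)$.

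Now $P_{R-2}$ is known, and the remaining equations of (10) take the form
$$V_{\beta+j}=\bar u_jW_{\beta+j-2}+(-1)^jM\,\bar u_j/\bar u_4+O(1)\qquad(5\le j\le R-3).$$
Solve them in increasing order of $j$.

All solutions are continuous in $t$. By induction along the two recursions, $V_k$ and $W_k$ are $\Theta(M)$ on even large tracks and $\Theta(M^2)$ on odd large tracks.

### A.2 Verification of the states

At the points of block $0$, the functions $P_k$ and $Q_k$ with even $k$ are $O(M)$. For odd $k$ we have the following.

- $P_3$ and $Q_3$ are $\Theta(M^2)$, while $P_{R-1}$ and $Q_{R-1}$ are $-\Theta(M^2)$.
- For $5\le k\le R-3$, both $P_k$ and $Q_k$ have slope $-\Theta(M^2)$. By (9) and (10), $P_k(u_k)=O(M)$ and $Q_k(\bar u_k)=O(M)$.

Each sum in the definition of a state has exactly one term of odd index. That term determines the sign, unless it is $P_j$ evaluated at $u_j$ or $Q_j$ evaluated at $\bar u_j$. By the ordering of the distances, all signs so determined agree with the states $(j,4)$ at $u_j$ and $(R-2,j)$ at $\bar u_j$. Two cases remain, both with $j$ odd and $5\le j\le R-3$.

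*At $u_j$.* Equation (9) gives, for $k=j\pm1$,
$$(P_j+P_k)(u_j)=(Q_4+P_k)(u_j)+O(1).$$
For even $k$ with $6\le k\le R-2$, the function $Q_4+P_k$ has slope $-\Theta(M)$, and its value at $u_k$ is $O(1)$ by (9). The sum is therefore positive for $k=j-1$ and negative for $k=j+1$. In the remaining case $k=j-1=4$, it is positive because $Q_4+P_4=\Theta(M)$.

*At $\bar u_j$.* Equation (10) gives, for $k=j\pm1$,
$$(Q_j+Q_k)(\bar u_j)=(P_{R-2}+Q_k)(\bar u_j)+O(1).$$
For even $k$ with $4\le k\le R-4$, the function $P_{R-2}+Q_k$ has slope $-\Theta(M)$, and its value at $\bar u_k$ is $O(1)$ by (10). Again the sum is positive for $k=j-1$ and negative for $k=j+1$. In the remaining case $k=j+1=R-2$, it is negative because $P_{R-2}+Q_{R-2}=-\Theta(M)$.

Thus all states are as claimed once $M$ is sufficiently large. ∎
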